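# Average Treatment Effect Estimation in A/B Testing with a Bounded Number of Excess Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an adaptive A/B test that must report a confidence interval (CI) for the average treatment effect (ATE), with width at most $\epsilon$ and error probability at most $\delta$. For outcomes in a single-parameter exponential family, Deep, Bassamboo and Juneja (2024) identified the optimal expected sample size as $(1+o(1))\log(1/\delta)/\ell^*$ when $\delta\to0$, where $\ell^*$ is the value of a max-min problem. We determine it up to a bounded number of samples. Let $z$ be the upper $\delta/2$ quantile of the standard normal distribution. We construct a policy with guaranteed coverage and expected sample size $z^2/(2\ell^*)+O(1)$. The remainder is uniform over all $\delta\le1/2$ and all small $\epsilon$, on compact sets of means. We prove that no policy saves more than a constant number of samples throughout an open set of instances. At a single instance the saving is at most of order $\epsilon^{-2}$, and this order can be attained. We need neither a stability nor a quasi-concavity assumption. Finally, we show that Neyman's allocation costs only $O(1+\epsilon^2\log(1/\delta))$ extra samples.

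## 1. Introduction

In an A/B test, individuals arrive one at a time and each receives one of two treatments. The designer often needs the size of the difference between the treatments to a prescribed accuracy. A policy has the $(\epsilon,\delta)$-coverage guarantee if it stops with an interval of width at most $\epsilon$ that misses the ATE with probability at most $\delta$, in every environment. We ask how many samples such a policy needs.

Deep et al. (2024) answered this to first order. Their Theorem 4.2 gives the asymptotic lower bound $\log(1/\delta)/\ell^*$ for stable policies, meaning those whose CI converges as $\delta\to0$. Their Theorem 4.7 shows that a tracking policy $\mathfrak P_1$ attains it for small $\epsilon$, under a quasi-concavity assumption. Poiani et al. (2026) removed both assumptions for compact parameter sets. These results leave a remainder $o(\log(1/\delta))$ at each fixed $\epsilon$, and they do not identify the sample size at a fixed confidence level.

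We show that the sample size is governed by
$$n^*=\frac{z^2}{2\ell^*}$$
in all regimes at once. One policy, $\mathfrak P_3$, has the coverage guarantee and satisfies $|\mathbb E[\tau]-n^*|\le C$, with $C$ independent of $\epsilon$ and $\delta$. Conversely, in any given open set of instances, every policy with the guarantee has an instance with $\mathbb E[\tau]\ge n^*-C$. No relation between $\epsilon$ and $\delta$ is imposed.

One extra sample changes the error probability by a factor $1-\Theta(\epsilon^2)$. We must therefore control an arbitrarily small tail probability with relative error $O(\epsilon^2)$, after adaptive assignment and stopping. To do so, we first prescribe the conditional probability that the experiment passes through each pair of sample sizes. We then recover the assignment and stopping probabilities from leave-one-out averages. This gives an explicit bound on the density of the final estimator.

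**Organization of the paper.** Section 2 reviews related work and Section 3 gives the model. Section 4 states the lower bound and presents $\mathfrak P_3$. Section 5 draws consequences, Section 6 treats Neyman's allocation, and Section 7 lists limitations. Proofs are in the appendices.

## 2. Related literature

Three lines of work are relevant.

**Pure exploration in bandits:** The tracking approach is due to Garivier & Kaufmann (2016). Degenne & Koolen (2019) extended it to several correct answers. Poiani et al. (2026) extended it to infinitely many answers, which includes the ATE problem. Degenne & Serré (2026) find the first-order constant for countably many answers in dominated models. Deep & Agrawal (2026) prove a central limit theorem for the stopping time of a sequential mean test. None of these results determines the expected sample size of the ATE problem beyond first order.

**Fixed-width sequential estimation:** Chow & Robbins (1965) obtained asymptotic coverage and efficiency as $\epsilon\to0$, and Robbins, Simons & Starr (1967) treated two normal populations. Woodroofe (1977) gave second-order expansions. Asparouhov (2000) gave asymptotic lower bounds and matching procedures for Bernoulli trials. The closest precedent for our upper bound is Simons (1968). He estimates one normal mean with unknown variance, with guaranteed coverage and an excess sample size bounded in the width. His bound depends on the confidence level. We borrow his device of securing coverage with finitely many extra observations. Bayesian lower bounds for such problems appear in Wolfowitz (1950) and Woodroofe (1986).

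**Higher-order approximations:** Our density bound has the saddlepoint form of Daniels (1954), and we integrate it in signed-root coordinates as in Skovgaard (1987). Conditioning a sequential experiment on its sufficient statistic goes back to Girshick, Mosteller & Savage (1946). Adding noise to remove discreteness goes back to Stevens (1950).

## 3. Model

We use the model of Deep et al. (2024). The outcomes of treatment $k\in\{A,B\}$ are i.i.d. with mean $\mu_k$. Their law belongs to a known non-degenerate family with densities $\exp(\theta x-b(\theta))$, where $\theta$ ranges over an open interval. Let $\mathcal I$ be the open interval of means. Write $\theta(\cdot)$ for the natural parameter, $\sigma^2(\cdot)$ for the variance and $d(\cdot,\cdot)$ for the KL divergence, all as functions of the means. The ATE at $\mu\in\mathcal I^2$ is $\Delta(\mu)=\mu_A-\mu_B$.

A policy consists of an assignment rule, a stopping rule $\tau$ and an estimation rule. Each may use independent randomization.

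**Definition 3.1.** A policy has the *$(\epsilon,\delta)$-coverage guarantee* if, under every $\mu\in\mathcal I^2$, it stops almost surely and reports an interval of width at most $\epsilon$ that misses $\Delta(\mu)$ with probability at most $\delta$.

For $w\in[0,1]$ put $w_A=w$ and $w_B=1-w$. For $x,\lambda\in\mathcal I^2$ define
$$D(x,w,\lambda)=\sum_k w_k\,d(x_k,\lambda_k),\qquad T(x,w,t)=\inf_{\Delta(\lambda)=t}D(x,w,\lambda),$$
$$\ell(x,w,\epsilon)=\sup_{t\in[\Delta(x)-\epsilon,\Delta(x)]}\min\{T(x,w,t),\,T(x,w,t+\epsilon)\},\qquad \ell^*(x,\epsilon)=\sup_w\ell(x,w,\epsilon).$$
This $\ell^*$ is the constant of Deep et al. (2024). Lemma D.1 shows that, for small $\epsilon$, the maximizer $w^*(x,\epsilon)$ is unique. It also shows that the optimal interval has the form $[R^*(x,-\epsilon),R^*(x,\epsilon)]$ for a smooth function $R^*$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Throughout, $\delta\in(0,1/2]$ and
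$$z=\bar\Phi^{-1}(\delta/2),\qquad n=\frac{z^2}{\epsilon^2},\qquad n^*(\mu)=\frac{z^2}{2\ell^*(\mu,\epsilon)}.$$
Note that $z^2>0.45$, so $1/n=O(\epsilon^2)$. A *box* is a compact rectangle in $\mathcal I^2$ with nonempty interior. We write $\|\cdot\|$ for the maximum norm, and often drop $\epsilon$ from $\ell^*$ and $w^*$.

## 4. Lower bound and an $(\epsilon,\delta)$-coverage policy with bounded excess

### 4.1. Lower bound

Our lower bound applies to every policy and every $\delta\le1/2$.

**Theorem 4.1.** *For every box $\mathcal U$ there are $\epsilon_0>0$ and $C<\infty$ such that, for all $\epsilon\le\epsilon_0$ and $\delta\le1/2$, every policy with the $(\epsilon,\delta)$-coverage guarantee satisfies:*

a) *$\mathbb E_\mu[\tau]\ge n^*(\mu)-C\epsilon^{-2}$ for every $\mu\in\mathcal U$.*

b) *$\sup_{\mu\in\mathcal U}\{\mathbb E_\mu[\tau]-n^*(\mu)\}\ge-C$.*

Proposition 5.2 shows that the supremum in (b) cannot be dropped.

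### 4.2. The policy $\mathfrak P_3$

Fix boxes $\mathcal X_1,\mathcal X_2,\dots$, each in the interior of the next, with union $\mathcal I^2$. Fix a continuous $\eta:\mathcal I\to(0,\infty)$ such that $\mathbb E\exp(40\eta(v)|X|)\le2$ when $X$ has mean $v$. Such a function exists because a small constant works on each compact set.

The policy also uses a smooth function $g\ge1$ on $\mathcal I^2$ and thresholds $\epsilon_1>\epsilon_2>\cdots\to0$. These are chosen in Appendix A.2 and do not depend on $\epsilon$, $\delta$ or $\mu$. If $\epsilon>\epsilon_1$, the policy runs only the fallback described below. Otherwise, let $j$ be the largest index with $\epsilon\le\epsilon_j$.

**Targets.** Define
$$m_k(x)=w_k^*(x)\,\frac{z^2+\epsilon^2g(x)}{2\ell^*(x)},\qquad m_0=\Big\lfloor\tfrac12\min_{k,\;x\in\mathcal X_{j+2}}m_k(x)\Big\rfloor .$$
The term with $g$ adds $O(1)$ samples to $n^*$.

**States.** A *state* is the pair of unordered samples from the two treatments. It has counts $N=(N_A,N_B)$, total $\bar N=N_A+N_B$ and sample means $x$. It is *regular* if $N_A,N_B\ge m_0$, $\bar N\le n^2$, $x\in\mathcal X_j$, and
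$$\frac1{N_k}\sum_{i\le N_k}e^{\eta(x_k)|X_{k,i}|}\le3,\qquad k\in\{A,B\}.\tag{1}$$
For a function $f$ of the state, let $P_kf$ be its average over the $N_k$ states obtained by deleting one outcome of treatment $k$. The operators $P_A$ and $P_B$ commute.

**Flows.** Let $\Lambda(t)=1/(1+e^{-t})$ and
$$u=\epsilon(N-m(x)),\qquad\alpha=u_A-u_B,\qquad\beta=u_A+u_B,\qquad H=\Lambda(-\beta).$$
Set $\Psi=\Lambda(\alpha)$, except that $\Psi=0$ when $N_A=m_0-1$ and $\Psi=1$ when $N_B=m_0-1$. When both counts are at least $m_0$, define
$$F_A=H\,(P_B\Psi-\Psi),\qquad F_B=H\,(\Psi-P_A\Psi),$$
and set $F_A=F_B=0$ otherwise. Finally, let
$$Q=P_AF_A+P_BF_B,\qquad K=Q-F_A-F_B,$$
with the exception that $Q=1$ at $N=(m_0,m_0)$.

Here $Q$ is the intended probability of reaching a state, and $F_k$ is that of leaving it through treatment $k$. If $H$ were constant, commutativity would give $K=0$ after the initial state. Stopping therefore occurs only where $H$ varies, which is near the target.

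The policy first takes $m_0$ outcomes of each treatment. Its *main phase* then proceeds as follows.

1. **Assignment rule:** At a regular state, assign treatment $k$ with probability $F_k/\max\{Q,F_A+F_B\}$. Lemma A.1 shows that $F_k>0$.

2. **Stopping rule:** At a regular state, stop with the remaining probability. At an irregular state, switch to the fallback.

3. **Estimation rule:** On stopping, draw $J_A,J_B$ independently from the density $h_\epsilon$ of Lemma D.3. This density has bounded variance and is supported on $|t|\le\epsilon^{-1/2}$. Put $Y_k=x_k+J_k/N_k$ and report $[R^*(Y,-\epsilon),R^*(Y,\epsilon)]$.

**Fallback.** Let $\delta'=\delta\min\{1,\epsilon^2\}$. In round $r=1,2,\dots$, take $2^r$ fresh outcomes of each treatment, with means $x_k$. Stop if $x\in\mathcal I^2$ and both intervals
$$\{v\in\mathcal I:\ 2^rd(x_k,v)\le\log(2^{r+2}/\delta')\}$$
have length at most $\epsilon/2$. Report the set of differences of their points.

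**Theorem 4.2. (Coverage guarantee of $\mathfrak P_3$)** *The function $g$ and the thresholds $\epsilon_j$ can be chosen so that $\mathfrak P_3$ has the $(\epsilon,\delta)$-coverage guarantee for all $\epsilon>0$ and $\delta\le1/2$, and so that Theorem 4.3 holds.*

**Theorem 4.3. (Bounded excess of $\mathfrak P_3$)** *For every box $\mathcal U$ there are $\epsilon_0>0$ and $C<\infty$ such that $\mathfrak P_3$ satisfies*
$$\left|\mathbb E_\mu[\tau]-\frac{z^2}{2\ell^*(\mu,\epsilon)}\right|\le C\qquad\text{for all }\mu\in\mathcal U,\ \epsilon\le\epsilon_0,\ \delta\le\tfrac12 .$$

The policy does not depend on $\mathcal U$, and its coverage holds on all of $\mathcal I^2$.

## 5. Insights from the bounds

The two classical regimes are special cases.

**Corollary 5.1.** *Fix $\mu\in\mathcal I^2$.*

a) *Fix a small $\epsilon$ and let $\delta\to0$. The infimum of $\mathbb E_\mu[\tau]$ over policies with the coverage guarantee, and the expected sample size of $\mathfrak P_3$, both equal*
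$$\frac{\log(1/\delta)-\frac12\log\log(1/\delta)}{\ell^*(\mu,\epsilon)}+O(1).$$

b) *Fix $\delta$ and let $\epsilon\to0$. The expected sample size of $\mathfrak P_3$ equals*
$$\frac{4z^2(\sigma(\mu_A)+\sigma(\mu_B))^2}{\epsilon^2}+O(1).$$

At $\delta=0.05$ we have $z^2/2\approx1.92$ and $\log(1/\delta)\approx3.00$. For small $\epsilon$, the policy $\mathfrak P_3$ thus uses about 36% fewer samples than the first-order expression $\log(1/\delta)/\ell^*$.

Next we show that a policy tailored to one instance can save order $\epsilon^{-2}$ samples there. So the remainder in Theorem 4.1(a) has the right order.

**Proposition 5.2.** *Let outcomes be Gaussian with unit variance, and fix $\mu$. For all small $\delta$ and all $\epsilon\le1$, some policy with the $(\epsilon,\delta)$-coverage guarantee has $\mathbb E_\mu[\tau]\le n^*(\mu)-5\epsilon^{-2}$.*

## 6. A policy $\mathfrak P_4$ based on Neyman's allocation

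Deep et al. (2024) proposed avoiding the maximization over $w$ by using
$$\bar w(x)=\frac{\sigma(x_A)}{\sigma(x_A)+\sigma(x_B)}.$$
Their Theorem 6.1 gives first-order optimality when $\delta\to0$ and then $\epsilon\to0$. Let $\mathfrak P_4$ be $\mathfrak P_3$ with $w^*$, $\ell^*$ and $R^*$ replaced by $\bar w(x)$, $\ell(x,\bar w(x),\epsilon)$ and $R(x,\bar w(x),\epsilon)$, where $R$ is defined in Lemma D.1.

**Theorem 6.1.** *For suitable $g$ and $\epsilon_j$, the policy $\mathfrak P_4$ has the $(\epsilon,\delta)$-coverage guarantee. With the quantifiers of Theorem 4.3, it satisfies*
$$|\mathbb E_\mu[\tau]-n^*(\mu)|\le C\big(1+\epsilon^2\log(1/\delta)\big).$$

Neyman's allocation therefore has bounded excess whenever $\log(1/\delta)=O(\epsilon^{-2})$.

## 7. Limitations and future research directions

Like the optimality theorem of Deep et al. (2024), our bounds require $\epsilon$ to lie below a threshold that does not depend on $\delta$. We prove that $g$ and the thresholds exist but do not compute them, and we make no claim about numerical performance. Unlike $\mathfrak P_1$, our policies randomize their stopping and estimation rules and do not produce a confidence sequence. Finding the best additive constant and treating nonparametric outcomes are natural next steps.

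## A. Proofs of results in Section 4

The proofs use three supporting lemmas from Appendix D. The positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, $\delta$ or a competing policy. We often use the bound $t\bar\Phi(t)\le\phi(t)\le Ct\bar\Phi(t)$ for $t\ge c$.

### A.1. Proofs of results in Section 4.1

Fix boxes $\mathcal U\subset\mathcal X\subset\mathcal X'$, each in the interior of the next. Enlarge the reported interval so that its width is exactly $\epsilon$. Choose $C_1$ with $C_1n\ell^*\ge3z^2$ on $\mathcal X$.

Run the policy for $\min\{\tau,\lceil C_1n\rceil\}$ steps. If a treatment then has fewer than $\lceil c_1n\rceil$ outcomes, *top it up* to that number. The constant $c_1$ is chosen below. Let $N$ and $x$ be the resulting counts and means, and put $w=N_A/\bar N$. Both counts are of order $n$.

Let $L(\lambda)$ be the likelihood of these data relative to a fixed reference environment. When $x\in\mathcal I^2$,
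$$L(\lambda)=L(x)\,e^{-\bar ND(x,w,\lambda)}.$$

Let $\mathcal G=\{\tau\le\lceil C_1n\rceil,\ x\in\mathcal X\}$. On $\mathcal G$, let $\mathcal M$ be the set of $\lambda\in\mathcal X'$ whose ATE is missed by the reported interval, and put
$$\zeta=\sqrt{2\bar N\,\ell(x,w,\epsilon)}\asymp z.$$

After a top-up, Lemma D.1(a) gives $\zeta^2\le Cc_1z^2$, with $C$ independent of $c_1$. We choose $c_1$ so small that
$$\zeta\le z/2\quad\text{and}\quad2\bar\Phi(\zeta)\ge\delta+z\phi(z)\qquad\text{after a top-up.}\tag{2}$$
This is possible uniformly in $\delta$. For large $z$, the first inequality implies the second. For bounded $z$, we use that $2\bar\Phi(z)+z\phi(z)$ decreases strictly from its value $1$ at $z=0$.

**Proof of Theorem 4.1(a):** Fix $\mu\in\mathcal U$. Define
$$M_k=N_k(x_k-\mu_k),\qquad U=\|M\|/\sqrt n,\qquad W=z\,|w-w^*(\mu)|.$$
The experiment has length at most $Cn$, so Wald's identities give $\mathbb E_\mu M=0$ and $\mathbb E_\mu U^2\le C$.

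With $\Gamma$ as in Lemma D.1, set
$$\Pi(\lambda)=\sum_\pm\frac{n}{\big(1+\sqrt n\,\|\lambda-\Gamma(\mu,w^*(\mu),\pm\epsilon)\|\big)^3},\qquad Z=\frac{\mathbf 1_{\mathcal G}}\delta\int_{\mathcal M}\Pi(\lambda)\frac{L(\lambda)}{L(\mu)}\,d\lambda .$$
The coverage guarantee and Fubini's theorem give $\mathbb E_\mu Z\le\int\Pi\le C$.

On $\mathcal G$, the reported interval misses either every value above $R(x,w,\epsilon)$ or every value below $R(x,w,-\epsilon)$. Hence $\mathcal M$ contains a rectangle adjacent to one of the points $\Gamma(x,w,\pm\epsilon)$, with side $n^{-1/2}$ along the level line of $\Delta$ and side $1/(n\epsilon)$ across it.

At that point, the gradient of $D(x,w,\cdot)$ is normal to the level line and is $O(\epsilon)$. Thus $\bar ND\le\zeta^2/2+C$ on the rectangle. Since $\partial_w\Gamma=O(\epsilon)$, we also have $\Pi\ge cn(1+U+W)^{-3}$ there. Using $L(x)\ge L(\mu)$ and $\delta\asymp z^{-1}e^{-z^2/2}$, we obtain
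$$Z\ge c\,(1+U+W)^{-3}e^{(z^2-\zeta^2)/2}\qquad\text{on }\mathcal G.\tag{3}$$

Let $\gamma_k=\partial_{x_k}\ell(\mu,w^*(\mu),\epsilon)/w_k^*(\mu)$, which is $O(\epsilon^2)$. We claim that, for a large constant $C_2$,
$$Z\ge z^2/2-\tau\ell^*(\mu)-\gamma\cdot M-C_2(1+U^2).\tag{4}$$
Note that $|\gamma\cdot M|\le z^2+CU^2$.

*Case 1: $U>z$ or $\tau>\lceil C_1n\rceil$.* The right side of (4) is nonpositive. In the remaining cases $\|x-\mu\|\le C\epsilon$, so $\mathcal G$ holds.

*Case 2: there was a top-up.* By (2) and (3), $Z\ge cz^{-3}e^{3z^2/8}\ge2z^2-C$, which implies (4).

*Case 3: there was no top-up.* Now $\bar N=\tau$. Taylor expansion in $x$ and Lemma D.1(c) give
$$\zeta^2/2=\tau\ell(x,w,\epsilon)\le\tau\ell^*(\mu)-cW^2+\gamma\cdot M+C(UW+U^2).$$
By (3), $Z\ge\log Z\ge(z^2-\zeta^2)/2-3U-3W-C$. Combining these bounds and minimizing over $W$ gives (4).

Taking expectations in (4) gives $z^2/2-\ell^*(\mu)\mathbb E_\mu[\tau]\le C$. Since $\ell^*\ge c\epsilon^2$, the result follows. □

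**Proof of Theorem 4.1(b):** Let $\pi$ be a probability density that is the square of a smooth function supported in $\mathcal U$. Then $\|\nabla\pi\|\le C\sqrt\pi$. On $\mathcal X'$ put $\pi_1=\pi+C_3\epsilon^2$, where $C_3$ is chosen below. Provided $C_3\epsilon^2\le1$, the constants in Step 1 do not depend on $C_3$.

*Step 1: the mass outside any interval.* We show that, on $\mathcal G$,
$$\int_{\mathcal M}\pi_1L\ \ge\ 2\bar\Phi(\zeta)\int\pi L.\tag{5}$$

Write the left endpoint of the reported interval as $R(x,w,-\epsilon)+t$. Put $b=t\zeta\sqrt{\bar N/V}$, with $V=V(x,w)$ from Lemma D.1. Since $\zeta$ is bounded away from zero, there is a constant $B$ with
$$\bar\Phi\big(\zeta-B/(2\zeta)\big)\ge(2+c)\,\bar\Phi(\zeta).$$

Suppose first that $|b|\le B$, so that $t=O(\epsilon)$. Apply Lemma D.2 with $\psi=D(x,w,\cdot)$, $q=\Delta$ and $\nu=\bar N$. The coordinate $s$ is then the signed root $\rho$ of Lemma D.1. The two endpoints lie at $\sqrt{\bar N}s=\pm\zeta_\pm$, where
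$$\zeta_\pm=\zeta\pm b(1+O(\epsilon))/\zeta .$$
Put $\mathcal N=2\pi_0L(x)\big/\big(\bar N\sqrt{\det\nabla^2\psi(x)}\big)$, where $\pi_0=3.14\ldots$, and put $p=\pi_1(x)$. Up to an error $O(\epsilon^2\bar\Phi(\zeta))$, each tail contributes to $\mathcal N^{-1}\int_{\mathcal M}\pi_1L$ at least
$$p\,\bar\Phi(\zeta_\pm)\pm a_1\,\phi(\zeta_\pm)/\sqrt{\bar N}.\tag{6}$$
The coefficient $a_1$ is the same for both tails, and $|a_1|\le C\sqrt p$.

For $0\le b\le B$, the derivative in $b$ of $\bar\Phi(\zeta+b/\zeta)+\bar\Phi(\zeta-b/\zeta)$ is
$$2\zeta^{-1}\phi(\zeta)e^{-b^2/(2\zeta^2)}\sinh b\ \ge\ cb\,\bar\Phi(\zeta).$$
Replacing $\zeta_\pm$ by $\zeta\pm b/\zeta$ changes $\bar\Phi(\zeta_\pm)$ by $O(\epsilon|b|\bar\Phi(\zeta))$. Also $|\phi(\zeta_+)-\phi(\zeta_-)|/\sqrt{\bar N}\le C\epsilon|b|\bar\Phi(\zeta)$. Hence
$$\mathcal N^{-1}\int_{\mathcal M}\pi_1L\ \ge\ \bar\Phi(\zeta)\big[p(2+cb^2)-C\epsilon|b|\sqrt p-C\epsilon^2\big]\ \ge\ 2\bar\Phi(\zeta)(p-C\epsilon^2).$$

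If $|b|>B$, one tail contains the corresponding tail for $|b|=B$. By (6), that tail alone contributes at least $\bar\Phi(\zeta)[(2+c)p-C\epsilon\sqrt p-C\epsilon^2]$. This gives the same lower bound.

Outside a fixed neighbourhood of $x$ we have $D\ge c$. So (17) gives $\int\pi L\le\mathcal N(\pi(x)+C\epsilon^2)$. Choosing $C_3$ large proves (5).

*Step 2: convexity.* The function $y\mapsto2\bar\Phi(\sqrt{2y})$ is convex and decreasing. At $y=z^2/2$ it has value $\delta$ and slope $-\vartheta\delta$, where $\vartheta=\phi(z)/(z\bar\Phi(z))\in[1,4]$. Therefore, on $\mathcal G$,
$$2\bar\Phi(\zeta)\ge\delta\big[1+\vartheta\big(z^2/2-\tau\ell^*(x)\big)\big].$$
Without a top-up this follows from $\zeta^2/2\le\tau\ell^*(x)$. With a top-up it follows from (2).

Let $\mathbb E_\pi$ denote expectation when $\mu$ is drawn from $\pi$. Integrate (5) over $\mathcal G$ under the reference environment. By the coverage guarantee, the left side is at most $\delta\int\pi_1$. Hence
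$$1+C\epsilon^2\ge\mathbb E_\pi\big[1+\vartheta\big(z^2/2-\tau\ell^*(x)\big);\,\mathcal G\big].\tag{7}$$

*Step 3: replacing $x$ by $\mu$.* Apply (17) with the amplitude $\pi(\lambda)(\ell^*(\lambda)-\ell^*(x))/\epsilon^2$, which vanishes at $x$. On $\mathcal G$ this gives
$$\Big|\int\pi(\lambda)\big(\ell^*(\lambda)-\ell^*(x)\big)L(\lambda)\,d\lambda\Big|\le\frac{C\epsilon^2}n\int_{\mathcal X'}L .$$
On $\mathcal G$ we have $\tau\le Cn$, and each $L(\lambda)$ has reference expectation one. So replacing $\ell^*(x)$ by $\ell^*(\mu)$ in (7) costs $O(\epsilon^2)$.

The new integrand is nonpositive when $\tau>\lceil C_1n\rceil$. It is always at most $Cz^2$, and Chernoff's bound gives $\mathbb P_\pi(x\notin\mathcal X)\le Ce^{-cn}$. Dropping the restriction to $\mathcal G$ therefore costs another $O(\epsilon^2)$. We conclude that
$$\int\pi(\mu)\,\ell^*(\mu)\big(\mathbb E_\mu[\tau]-n^*(\mu)\big)\,d\mu\ge-C\epsilon^2 .$$
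Since $\ell^*\ge c\epsilon^2$, this proves (b). □

### A.2. Proofs of results in Section 4.2

**Conventions.** We analyse the policy with a fixed index $j$. "Small $\epsilon$" means below a threshold that may depend on $j$ and $g$, but not on $\delta$ or $\mu$. At the end, $\epsilon_j$ is taken below all these thresholds.

Constants $c_j,C_j$ may depend on $j$ and $g$. Constants $c,C$, and those in $O(\cdot)$, are *local*: they depend only on the first box $\mathcal X_i$ containing the point under consideration, and not on $j$ or $g$. In particular, write
$$m_k=(n+g)\,\tilde m_k,\qquad\tilde m_k=\frac{\epsilon^2w_k^*}{2\ell^*}.$$
By Lemma D.1, $\tilde m_k$ is positive, smooth in $(x,\epsilon)$ and even in $\epsilon$. For small $\epsilon$, the $C^2$ norm of $g/n$ on $\mathcal X_{j+2}$ is at most one. So $m_k\ge cn$, and $m_k$ and its first two derivatives are $O(n)$, with local constants.

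A quantity is *negligible* if it is at most $C_jn^a\exp(-c_jn\epsilon^{4/3})$ for a fixed $a$. Since $n\epsilon^{4/3}=z^2\epsilon^{-2/3}\ge cn^{1/3}$, a negligible quantity is at most $\delta n^{-10}$ for small $\epsilon$.

A regular state is *central* if $\|u\|\le n\epsilon^{4/3}$. At a central state $N_k\ge\frac34m_k(x)>m_0$. Define
$$\kappa(u)=2\Lambda'(\alpha)\Lambda'(\beta).$$
This is an even probability density on $\mathbb R^2$, and $\kappa(u)\le2e^{-2\|u\|}$.

**Lemma A.1.** *For small $\epsilon$ the following hold.*

a) *$F_A,F_B>0$ at regular states. Also $F_A,F_B\ge0$ at every state obtained from a regular state by one deletion.*

b) *At regular states that are not central, $|K|$ is negligible.*

c) *Let $s_k^2$ denote the sample variances. At central states,*
$$K=\epsilon^2\kappa(u)\Big[1+\epsilon A_1(x)\tanh\tfrac\alpha2+\epsilon A_2(x)\tanh\tfrac\beta2+O\Big(\epsilon^2(1+\|u\|)+\epsilon\sum_k|s_k^2-\sigma^2(x_k)|\Big)\Big],$$
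*where $A_1,A_2$ are bounded and Lipschitz with local constants.*

**Proof of Lemma A.1:** Let $\xi_{k,i}=X_{k,i}-x_k$. Deleting this outcome moves $x_k$ by $-\xi_{k,i}/(N_k-1)$. By (1), this is at most $C_j(\log n)/n$ in size, so all means below lie in $\mathcal X_{j+1}$. Put
$$v_{k,i}=-e_k+\frac{\xi_{k,i}\,\partial_km(x)}{N_k-1},$$
where $e_k$ is a coordinate vector. The average of $v_{k,i}$ over $i$ is exactly $-e_k$.

Deleting outcome $i$ of $A$ and outcome $l$ of $B$ changes $u$ by
$$\epsilon(v_{A,i}+v_{B,l})+O\big(\epsilon^3(\xi_{A,i}^2+\xi_{B,l}^2)\big).$$
This change is also $O(\epsilon(1+|\xi_{A,i}|+|\xi_{B,l}|))$. The analogous statements hold for a single deletion.

We have $|\Lambda''|,|\Lambda'''|\le\Lambda'$ and $\Lambda'(t+t')\le e^{|t'|}\Lambda'(t)$. Each Taylor remainder below is therefore bounded by $\Lambda'$ times a polynomial in the $|\xi|$'s times $e^{C\epsilon\sum|\xi|}$. By (1), these factors and their products have bounded averages. The constants are local at central states and of type $C_j$ elsewhere. Condition (1) survives a deletion, with the same exponent and with $6$ in place of $3$.

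(a) If $N_B>m_0$, first-order expansion gives $P_B\Psi-\Psi\ge\epsilon\Lambda'(\alpha)(1-C_j\epsilon)>0$. If $N_B=m_0$, this difference is $1-\Psi>0$. The argument for $F_B$ is symmetric.

(c) Let superscripts $i$ and $l$ denote deletions from $A$ and from $B$. When both counts exceed $m_0$, the identity $P_AP_B=P_BP_A$ gives
$$K=\operatorname{Avg}_{i,l}\big[(H^i-H)(\Psi^{il}-\Psi^i)+(H^l-H)(\Psi^l-\Psi^{il})\big].\tag{8}$$
For a vector $v$, let $v^\alpha$ be its $A$-coordinate minus its $B$-coordinate, and let $v^\beta$ be their sum. Up to remainders of order $\epsilon^3$ of the kind just described,
$$H^i-H=-\epsilon\Lambda'(\beta)v_{A,i}^\beta-\tfrac12\epsilon^2\Lambda''(\beta)(v_{A,i}^\beta)^2,$$
$$\Psi^{il}-\Psi^i=\epsilon\Lambda'(\alpha)v_{B,l}^\alpha+\tfrac12\epsilon^2\Lambda''(\alpha)\big[(v_{B,l}^\alpha)^2+2v_{A,i}^\alpha v_{B,l}^\alpha\big].$$
The average of the product of the leading terms factorizes and equals $\epsilon^2\Lambda'(\alpha)\Lambda'(\beta)$. The second product in (8) contributes the same amount.

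The terms of order $\epsilon^3$ in (8) are multiples of $\Lambda''(\alpha)\Lambda'(\beta)$ and $\Lambda'(\alpha)\Lambda''(\beta)$. Their coefficients have degree at most two in each of $\xi_{A,i}$ and $\xi_{B,l}$. After averaging, they are polynomials in $s_k^2$ and the entries of $\partial_km/(N_k-1)$.

In these polynomials, replace $s_k^2$ by $\sigma^2(x_k)$ and $N_k-1$ by $m_k(x)$. The second replacement costs $O((1+\|u\|/\epsilon)/n)=O(\epsilon(1+\|u\|))$. Since $\Lambda''(t)=-\Lambda'(t)\tanh(t/2)$, we obtain (c).

(b) If both counts exceed $m_0$, then (8) gives $|K|\le C_j\kappa(u)$, which is negligible. If $N_A=m_0<N_B$, then $K=\operatorname{Avg}_l[(H^l-H)\Psi^l]$. Hence
$$|K|\le C_j\Lambda'(\beta)\Lambda(\alpha)\le C_je^{2u_A}\le C_je^{-2\epsilon m_0}.$$
The other boundary is symmetric, with $1-\Psi$ in place of $\Psi$. At $N=(m_0,m_0)$ we have $K=\Lambda(\beta)\le e^{-2\epsilon m_0}$. □

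Represent each treatment by an infinite i.i.d. sequence of outcomes. The state at a deterministic $N$ is then defined whether or not the policy visits $N$.

**Lemma A.2.** *Condition on the state at $N$, and suppose it is regular. The probability that the main phase visits $N$ and assigns $k$ there is at most $F_k$. The probability that it stops there is at most $K^+$.*

**Proof of Lemma A.2:** Let $q$ be the conditional probability of visiting $N$. Let $f_k$ be that of visiting $N$ and assigning $k$ there, so $f_k=0$ at irregular states. A new outcome is independent of earlier decisions. Given the unordered sample, the last outcome of a treatment is uniform among its members. Hence $q=P_Af_A+P_Bf_B$, except that $q=1$ at $(m_0,m_0)$.

We prove $q\le Q$ at regular states by induction on $\bar N$. At a regular predecessor, $f_k=qF_k/\max\{Q,F_A+F_B\}\le F_k$. At an irregular predecessor, $f_k=0\le F_k$ by Lemma A.1(a). Averaging gives $q\le Q$. Both claims now follow from the assignment and stopping probabilities. □

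Let $\mathcal B=\{y:\|y-\mu\|\le\epsilon^{2/3}\}$ and $r(y)=1+\|y-\mu\|/\epsilon$. Let $f(N,y)$ be the density of $Y$ on the event that the main phase stops at a central state with counts $N$. Define
$$p(y)=\prod_k\Big(\frac{m_k(y)}{2\pi\sigma^2(y_k)}\Big)^{1/2}e^{-m_k(y)\,d(y_k,\mu_k)}.$$
From now on $u$, $\alpha$ and $\beta$ are computed from $y$, so that $u=\epsilon(N-m(y))$.

**Lemma A.3.** *Let $\mu\in\mathcal X_{j+1}$ and let $\epsilon$ be small. There is a function $\bar f\ge f$ on $\mathbb Z^2\times\mathcal B$ such that*
$$\sum_N\bar f\le(1+C\epsilon^2r^4)\,p,\qquad\Big|\sum_N\beta\bar f\Big|\le C\epsilon r^4p,\qquad\sum_N\|u\|^2\bar f\le Cr^4p.$$

**Proof of Lemma A.3:** Fix $N$ and $y\in\mathcal B$, and put $J_k=N_k(y_k-x_k)$. We may assume $N_k\asymp n$, since otherwise $f=0$. Lemma A.2 and a change of measure from $\mu$ to $y$ give
$$f(N,y)\le e^{-\sum_kN_kd(y_k,\mu_k)}\;\mathbb E_y\Big[K^+\mathbf 1_{\rm central}\prod_kN_kh_\epsilon(J_k)\,e^{(\theta(y_k)-\theta(\mu_k))J_k}\Big].\tag{9}$$

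On the support of the integrand, $\epsilon r\|J\|\le2\epsilon^{1/6}$. Moreover,
$$\epsilon(N-m(x))=u+\epsilon\sum_k\partial_km(y)\,J_k/N_k+O(\epsilon^3\|J\|^2),$$
and $\log\kappa$ has bounded first and second derivatives. Let $\tilde s_k^2=N_k^{-1}\sum_i(X_{k,i}-y_k)^2$ and
$$a(u)=A_1(y)\tanh\tfrac\alpha2+A_2(y)\tanh\tfrac\beta2 .$$
By Lemma A.1(c), the product of $K^+$ and the two exponentials inside the expectation is at most
$$\epsilon^2\kappa(u)\Big[1+\epsilon a(u)+\gamma\cdot J+C\epsilon^2r^2(1+\|u\|+\|J\|^2)+C\epsilon\sum_k|\tilde s_k^2-\sigma^2(y_k)|\Big].$$
Here $\gamma$ is a nonrandom vector with $\|\gamma\|\le C\epsilon r$. The bracket is positive, so we may drop the indicator in (9).

The two samples are independent, so Lemma D.3 gives
$$f(N,y)\le\prod_k\Big[\Big(\frac{N_k}{2\pi\sigma^2(y_k)}\Big)^{1/2}e^{-N_kd(y_k,\mu_k)}\Big]\,\epsilon^2\kappa(u)\big[1+\epsilon a(u)+C\epsilon^2r^2(1+\|u\|)\big].$$
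Substitute $N_k=m_k(y)+u_k/\epsilon$. The product over $k$ is at most $p(y)e^{\gamma'\cdot u}$, where
$$\gamma_k'=\frac1{2\epsilon m_k(y)}-\frac{d(y_k,\mu_k)}\epsilon=O(\epsilon r^2)=O(\epsilon^{1/3}).$$
Expanding the exponential, we get $f\le\bar f$ with
$$\bar f(N,y)=p(y)\,\epsilon^2\kappa(u)\big[1+\epsilon a(u)+\gamma'\cdot u+C\epsilon^2r^4e^{\|u\|}\big].$$
For large $C$ this is nonnegative for every $u$.

As $N$ ranges over $\mathbb Z^2$, the vector $u$ ranges over a translate of $\epsilon\mathbb Z^2$. The functions $\kappa$, $a\kappa$ and $u_k\kappa$ have exponentially decaying second derivatives. By the midpoint rule, their lattice sums times $\epsilon^2$ are within $O(\epsilon^2)$ of their integrals. The first integral is one, and the others vanish by oddness. Together with $\kappa\le2e^{-2\|u\|}$, this gives the three bounds. □

**Lemma A.4.** *Let $\mu\in\mathcal X_{j+1}$ and let $\epsilon$ be small. Let $\mathcal B_{\rm err}$ be the set of $y\in\mathcal B$ with $\Delta(\mu)\notin[R^*(y,-\epsilon),R^*(y,\epsilon)]$. Put $\delta_1=\delta e^{-\epsilon^2(g(\mu)-1)/2}$. Then*
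$$\int_{\mathcal B_{\rm err}}p\le\delta_1(1+C\epsilon^2),\qquad\int_{\mathcal B_{\rm err}}r^4p\le C\delta_1,\qquad\int_{\mathcal B}p\le1+C\epsilon^2,\qquad\int_{\mathcal B}r^4p\le C.$$

**Proof of Lemma A.4:** Let $\nu=n+g(\mu)-1$ and $z_1=\epsilon\sqrt\nu$. For small $\epsilon$ we have $\nu\le n+g(y)\le\nu+2$ on $\mathcal B$. Therefore
$$p(y)\le(1+2/\nu)\,\frac\nu{2\pi}\,a(y)\,e^{-\nu\psi(y)},\tag{10}$$
where now
$$\psi(y)=\sum_k\tilde m_k(y)\,d(y_k,\mu_k),\qquad a(y)=\prod_k\frac{\sqrt{\tilde m_k(y)}}{\sigma(y_k)}.$$
Both functions are even in $\epsilon$ and do not involve $g$.

Apply Lemma D.2 at $y_0=\mu$ with $q(y)=R^*(y,-\epsilon)$, treating $\epsilon$ as a parameter of either sign. The Hessian of $\psi$ at $\mu$ is diagonal with entries $\tilde m_k(\mu)/\sigma^2(\mu_k)$. Hence $A(0)=1$.

We claim that the level set $\{q=\Delta(\mu)\}$ is exactly $\{s=\epsilon\}$. On this level set,
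$$\psi(y)=\frac{\epsilon^2D(y,w^*(y),\mu)}{2\ell^*(y)}\ge\frac{\epsilon^2\,T(y,w^*(y),R^*(y,-\epsilon))}{2\ell^*(y)}=\frac{\epsilon^2}2 .$$
The map $y\mapsto\Gamma(y,w^*(y),-\epsilon)$ is the identity at $\epsilon=0$. By the implicit function theorem, it sends some $y=\mu+O(\epsilon)$ to $\mu$. That $y$ lies on the level set and gives equality, so $|s|=|\epsilon|$ there. The sign follows from $q(\mu)=\Delta(\mu)-\epsilon/2+O(\epsilon^2)$. This proves the claim.

Thus $\mathcal B_{\rm err}$ is the union of $\{s>\epsilon\}$ for the parameter $\epsilon$ and $\{s<-\epsilon\}$ for the parameter $-\epsilon$. By (16),
$$\frac\nu{2\pi}\int_{\mathcal B_{\rm err}}ae^{-\nu\psi}=2\bar\Phi(z_1)+\big[A_s(0;\epsilon)-A_s(0;-\epsilon)\big]\frac{\phi(z_1)}{\sqrt\nu}+O\big(\epsilon^2\bar\Phi(z_1)\big).$$
The square bracket is $O(\epsilon)$ by smoothness, and $\phi(z_1)/\sqrt\nu\le C\epsilon\bar\Phi(z_1)$. So the right side is $2\bar\Phi(z_1)(1+O(\epsilon^2))$.

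Since $e^{t^2/2}\bar\Phi(t)$ is decreasing, $2\bar\Phi(z_1)\le\delta_1$. This proves the first bound. The other three follow from (10) and the remaining assertions of Lemma D.2. □

**Proof of Theorem 4.2:** The main phase lasts at most $n^2+1$ steps. The fallback stops almost surely by the law of large numbers. By Chernoff's bound, its conditional error probability is at most $\sum_r4\cdot2^{-r-2}\delta'=\delta'$. This settles the case $\epsilon>\epsilon_1$.

Now consider a stop in the main phase. By Lemmas A.1(b) and A.2, a non-central stop has negligible probability.

At any stop we have $x\in\mathcal X_j$, $N_k\ge m_0$ and $\|Y-x\|\le\epsilon^{2/3}/2$. For $v$ in a fixed compact subset of $\mathcal I$ and small $t$, the condition $|v-\mu_k|\ge t$ implies $d(v,\mu_k)\ge c_jt^2$, whatever $\mu_k\in\mathcal I$ is. Chernoff's bound and a union bound over $N$ then show that a stop with $Y\notin\mathcal B$ has negligible probability, uniformly over $\mu\in\mathcal I^2$. If $\mu\notin\mathcal X_{j+1}$, every stop is of this kind.

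For $\mu\in\mathcal X_{j+1}$, Lemmas A.3 and A.4 bound the remaining error probability by
$$\delta\,e^{-\epsilon^2(g(\mu)-1)/2}\big(1+C(\mu)\epsilon^2\big).\tag{11}$$
The constant $C(\mu)$ is locally bounded and does not depend on $j$ or $g$. Choose a smooth $g$ with $g(\mu)\ge2C(\mu)+7$ on $\mathcal I^2$. Then (11) is at most $\delta(1-2\epsilon^2)$ for small $\epsilon$.

The negligible terms together add at most $\epsilon^2\delta$, and so does the fallback. The total error probability is therefore at most $\delta$. With $g$ now fixed, choose $\epsilon_j\downarrow0$ below all the thresholds required for index $j$ in this subsection. □

**Proof of Theorem 4.3:** For small $\epsilon_0$, the index used satisfies $\mathcal U\subset\mathcal X_{j-1}$. Fix $\mu\in\mathcal U$. Let $N$ and $x$ now refer to the end of the main phase. Let $\mathcal E$ be the event of a central stop with $Y\in\mathcal B$.

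*Step 1: $\mathbb P_\mu(\mathcal E^c)\le n^{-8}$.* We have already bounded non-central stops and stops with $Y\notin\mathcal B$. It remains to bound the probability of reaching an irregular state.

Outside a negligible event, all sample means with $N_k\ge m_0$ are within $\epsilon^{2/3}$ of $\mu_k$. Then $x\in\mathcal X_j$ and $\eta(x_k)\le2\eta(\mu_k)$. The variable $e^{2\eta(\mu_k)|X|}$ has mean and twentieth moment at most $2$. By the Marcinkiewicz–Zygmund inequality, (1) then fails for some $N_k\ge m_0$ with probability at most $Cm_0^{-9}$.

To exceed $n^2$ samples, the policy must leave a regular state with $\bar N=\lfloor n^2\rfloor$. At such a state $F_k\le H\le e^{-\epsilon n^2/2}$, so Lemma A.2 makes this event negligible. The total is at most $C_jn^{-9}\le n^{-8}$.

A fallback round with $2^r\ge n^2$ succeeds whenever its means lie in $\mathcal X_j$. This fails with probability at most $4e^{-c_j2^r}$. The expected cost of the fallback is therefore at most $C_jn^2$, and
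$$\mathbb E_\mu[\tau]=\mathbb E_\mu[\bar N;\mathcal E]+O(1).\tag{12}$$

*Step 2: the deviation from the target.* Write $\bar m=m_A+m_B$. On $\mathcal E$ we have $\bar N=\bar m(Y)+\beta/\epsilon$.

By Step 1 and Lemmas A.3 and A.4, the nonnegative function $\bar f-f$ has total mass at most $C\epsilon^2$ on $\mathbb Z^2\times\mathcal B$. The same lemmas show that the integral of $\beta^2$ against $\bar f$ is $O(1)$. By the Cauchy–Schwarz inequality, the integral of $\beta$ against $\bar f-f$ is $O(\epsilon)$. Its integral against $\bar f$ is also $O(\epsilon)$. Hence
$$\mathbb E_\mu[\beta/\epsilon;\mathcal E]=O(1),\qquad\mathbb E_\mu[\|N-m(Y)\|^2;\mathcal E]\le C\epsilon^{-2}\le Cn.\tag{13}$$

*Step 3: the bias of the target.* Put $M_k=N_k(x_k-\mu_k)$. Since $\mathbb E_\mu\bar N\le Cn$, Wald's identities give $\mathbb E_\mu M=0$ and $\mathbb E_\mu\|M\|^2\le Cn$.

On $\mathcal E$ we have $N_k\ge cn$ and $Y_k-\mu_k=(M_k+J_k)/N_k$. It follows that $\mathbb E_\mu[\|Y-\mu\|^2;\mathcal E]\le C/n$. With (13), this gives $\mathbb E_\mu[\|N-m(\mu)\|^2;\mathcal E]\le Cn$. By the Cauchy–Schwarz inequality,
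$$\mathbb E_\mu[Y_k-\mu_k;\mathcal E]=\frac{\mathbb E_\mu[M_k;\mathcal E]}{m_k(\mu)}+O(1/n)=O(1/n).\tag{14}$$
The last step uses $\mathbb E_\mu[M_k;\mathcal E]=-\mathbb E_\mu[M_k;\mathcal E^c]$ and Step 1.

The first two derivatives of $\bar m$ are $O(n)$. Taylor expansion and (14) give
$$\mathbb E_\mu[\bar m(Y);\mathcal E]=\bar m(\mu)+O(1)=n^*(\mu)+O(g(\mu)).\tag{15}$$
Since $g$ is bounded on $\mathcal U$, equations (12), (13) and (15) prove the theorem. □

## B. Proofs of results in Section 5

**Proof of Corollary 5.1:** We have $z^2/2=\log(1/\delta)-\frac12\log\log(1/\delta)+O(1)$. Part (a) then follows from Theorems 4.1(a), 4.2 and 4.3. By Lemma D.1(c),
$$\frac{\epsilon^2}{\ell^*(\mu,\epsilon)}=8\big(\sigma(\mu_A)+\sigma(\mu_B)\big)^2+O(\epsilon^2).$$
Together with Theorem 4.3, this gives (b). □

**Proof of Proposition 5.2:** Write $z_p=\bar\Phi^{-1}(p)$. Here $\ell^*=\epsilon^2/32$, so $n^*=16z_{\delta/2}^2/\epsilon^2$.

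Take $\lceil8z_{2\delta/3}^2/\epsilon^2\rceil$ outcomes of each treatment, and let $\hat\Delta$ be the difference of the means. If $|\hat\Delta-\Delta(\mu)|\le\epsilon/2$, report $\hat\Delta\pm\epsilon/2$. Otherwise take $\lceil8z_{\delta/6}^2/\epsilon^2\rceil$ fresh outcomes of each treatment, and report the interval of width $\epsilon$ centred at their difference of means.

If the true ATE is at least $\Delta(\mu)$, a first-stage interval cannot lie entirely above it. The opposite case is symmetric. So the first stage errs with probability at most $2\delta/3$, and the second with probability at most $\delta/3$. At $\mu$,
$$\mathbb E_\mu[\tau]\le16\epsilon^{-2}\big(z_{2\delta/3}^2+\tfrac{4\delta}3z_{\delta/6}^2\big)+4 .$$
As $\delta\to0$, we have $\delta z_{\delta/6}^2\to0$ and $16(z_{\delta/2}^2-z_{2\delta/3}^2)\to32\log(4/3)>9$. □

## C. Proofs of results in Section 6

**Proof of Theorem 6.1:** Appendix A.2 uses only that the allocation takes values in $(0,1)$, is smooth, and is even in $\epsilon$. It therefore applies to $\bar w$. This gives coverage and
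$$\mathbb E_\mu[\tau]=\frac{z^2}{2\ell(\mu,\bar w(\mu),\epsilon)}+O(1).$$
By Lemma D.1(c), $w^*-\bar w=O(\epsilon^2)$. Since $w^*$ is an interior maximizer of the smooth function $\ell/\epsilon^2$, we get $\ell^*-\ell(\mu,\bar w,\epsilon)=O(\epsilon^6)$. The additional cost is $O(n\epsilon^4)=O(\epsilon^2\log(1/\delta))$. □

## D. Supporting lemmas

Let $V(x,w)=\sigma^2(x_A)/w+\sigma^2(x_B)/(1-w)$.

**Lemma D.1.** *Let $x$ range over a box, and let $|\epsilon|$ be small.*

a) *For all $w\in[0,1]$, $\ell(x,w,|\epsilon|)\le C\min\{w,1-w\}\epsilon^2$.*

b) *Let $w$ range over a compact subset of $(0,1)$. The function $\rho(t)=\operatorname{sign}(t)\sqrt{2T(x,w,\Delta(x)+t)}$ is smooth near $0$, with $\rho'(0)=V^{-1/2}$. There are smooth functions $R(x,w,\epsilon)$ and $\Gamma(x,w,\epsilon)$, defined for both signs of $\epsilon$, such that*
$$R(x,w,\epsilon)-R(x,w,-\epsilon)=\epsilon,\qquad R=\Delta(x)+\epsilon/2+O(\epsilon^2),\qquad\Gamma(x,w,0)=x,$$
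$$\Delta(\Gamma)=R,\qquad D(x,w,\Gamma)=T(x,w,R)=\ell(x,w,|\epsilon|).$$
*The function $\ell/\epsilon^2$ extends smoothly and evenly in $\epsilon$, with value $1/(8V)$ at $\epsilon=0$.*

c) *The maximizer $w^*(x,\epsilon)$ is unique. Both $w^*$ and $\ell^*/\epsilon^2$ are smooth in $(x,\epsilon)$ and even in $\epsilon$, and $w^*(x,0)=\bar w(x)$. For $w$ as in (b),*
$$\ell(x,w,\epsilon)\le\ell^*(x,\epsilon)-c\epsilon^2(w-w^*)^2 .$$

We write $R^*(x,\epsilon)=R(x,w^*(x,\epsilon),\epsilon)$.

**Proof of Lemma D.1:** For (a), move only the coordinate with the smaller weight.

For (b), note that $d(v,\cdot)$ is smooth, increases away from $v$, and has second derivative $1/\sigma^2(v)$ at $v$. For small $t$, the minimization defining $T(x,w,\Delta(x)+t)$ may therefore be restricted to a neighbourhood of $x$ on which $D$ is strongly convex. The minimizer is unique, and it is smooth in $(x,w,t)$ by the implicit function theorem. Also $T=t^2/(2V)+O(t^3)$, which gives the claim about $\rho$.

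The map $s\mapsto\rho^{-1}(s)-\rho^{-1}(-s)$ is odd and has derivative $2\sqrt V$ at $0$. Let $s(\epsilon)$ be its smooth odd inverse. Put $R=\Delta(x)+\rho^{-1}(s(\epsilon))$, and let $\Gamma$ be the minimizer at this level. The function $T$ equals $s(\epsilon)^2/2$ at both $R(x,w,\epsilon)$ and $R(x,w,-\epsilon)$. Since $\rho$ is increasing, $\ell=s(\epsilon)^2/2$. The rest of (b) follows.

For (c), part (a) confines all maximizers to a fixed compact subset of $(0,1)$. On that set $\ell/\epsilon^2$ converges in $C^2$ to $1/(8V)$, which has a unique and non-degenerate maximum at $\bar w$. This gives uniqueness and the quadratic bound. Smoothness follows from the implicit function theorem, and evenness from uniqueness. □

**Lemma D.2.** *Let $\psi$ and $q$ be smooth near $y_0\in\mathbb R^2$, with all three depending smoothly on a parameter in a compact set. Suppose that $\psi(y_0)=0$, $\nabla\psi(y_0)=0$, $\nabla^2\psi(y_0)\succ0$ and $\nabla q(y_0)\ne0$. Near $y_0$ there are coordinates $(s,t)$, also smooth in the parameter, in which $\psi=(s^2+t^2)/2$ and $s$ is an increasing function of $q$.*

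*Let $a$ have bounded $C^2$ norm. Let $A(s,t)$ be $a$ times the Jacobian, so that $A(0)=a(y_0)/\sqrt{\det\nabla^2\psi(y_0)}$. Let $\mathcal O$ be a subset of the coordinate neighbourhood that contains the ball of radius $\epsilon^{2/3}$ about $y_0$. For small $\epsilon$, $\nu\ge c\epsilon^{-2}$ and $|s_0|\le C\epsilon$,*
$$\frac\nu{2\pi}\int_{\mathcal O\cap\{\pm s>s_0\}}ae^{-\nu\psi}=A(0)\,\bar\Phi(\sqrt\nu s_0)\pm A_s(0)\frac{\phi(\sqrt\nu s_0)}{\sqrt\nu}+O\big(\epsilon^2\bar\Phi(\sqrt\nu s_0)\big),\tag{16}$$
$$\frac\nu{2\pi}\int_{\mathcal O}ae^{-\nu\psi}=A(0)+O(1/\nu).\tag{17}$$
*If $a$ is replaced by $(1+\|y-y_0\|/\epsilon)^4$, the left sides are $O(\bar\Phi(\sqrt\nu s_0))$ and $O(1)$.*

**Proof of Lemma D.2:** Complete $q$ to local coordinates $(q,q')$. The minimizer of $\psi$ over $q'$ is smooth in $q$. The minimum value $\psi_0(q)$ has a non-degenerate minimum, equal to zero, at $q(y_0)$. Take $s$ and $t$ to be the signed square roots of $2\psi_0$ and $2(\psi-\psi_0)$.

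In these coordinates the integrals are taken against the law $N(0,I/\nu)$. Expand $A$ to first order, with remainder $O(s^2+t^2)$. The constant and linear terms, integrated over the full half-plane or plane, give the main terms.

Conditionally on $\pm s>s_0$, the vector $(s,t)/\epsilon$ has bounded moments of every order. Unconditionally, $\mathbb E[s^2+t^2]=2/\nu$. In both cases the complement of $\mathcal O$ has probability $O(\exp(-c\nu\epsilon^{4/3}))=O(\nu^{-2})$. These facts give the error terms and the last assertion. □

The distributions in the family are non-degenerate and mutually absolutely continuous. Hence there is $\omega_0>0$ such that all their characteristic functions have modulus less than one on $0<|\omega|\le\omega_0$. Let $h$ be the probability density proportional to $(\sin(\omega_0t/8)/t)^8$. Its Fourier transform vanishes outside $[-\omega_0,\omega_0]$.

**Lemma D.3.** *Let $h_\epsilon$ be $h$ conditioned on $|t|\le\epsilon^{-1/2}$. Let $X_1,\dots,X_N$ be i.i.d. from the family, with mean $y$ in a compact subset of $\mathcal I$ and $N\ge c\epsilon^{-2}$. Put*
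$$J=\sum_i(y-X_i),\qquad\tilde s^2=\frac1N\sum_i(X_i-y)^2,\qquad p_N=(2\pi N\sigma^2(y))^{-1/2}.$$
*Then*
$$\mathbb E[h_\epsilon(J)]=p_N(1+O(\epsilon^2)),\qquad\mathbb E[Jh_\epsilon(J)]=O(\epsilon^2p_N),$$
$$\mathbb E[J^2h_\epsilon(J)]=O(p_N),\qquad\mathbb E\big[|\tilde s^2-\sigma^2(y)|\,h_\epsilon(J)\big]=O(\epsilon p_N).$$

**Proof of Lemma D.3:** By the Berry–Esseen theorem, $J$ falls in any given unit interval with probability $O(N^{-1/2})$. Hence
$$\sup_t\mathbb E\big[(1+|J+t|)^{-2}\big]=O(p_N).\tag{18}$$
This gives the third bound.

For the fourth, split the sample into two halves. Then $\tilde s^2-\sigma^2(y)$ is a sum of two terms, each depending on one half and having $L^1$ norm $O(N^{-1/2})=O(\epsilon)$. For each term, condition on its half and apply (18) to the other half.

For the first two bounds, (18) lets us replace $h_\epsilon$ by $h$ at a cost $O(\epsilon^{5/2}p_N)$. Let $f(t)$ be $h(t)$ or $th(t)$, and let $\chi$ be the characteristic function of $y-X_1$. Fourier inversion gives
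$$\mathbb E f(J)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\hat f(\omega)\chi(\omega)^N\,d\omega .$$
Here $\hat f(\omega)=\hat f(0)+\hat f'(0)\omega+O(\omega^2)$. In a fixed neighbourhood of zero, the cumulant expansion gives
$$\chi(\omega)^N=e^{-N\sigma^2(y)\omega^2/2}(1+c_3N\omega^3)+O\big((N\omega^4+N^2\omega^6)e^{-cN\omega^2}\big),$$
where $c_3$ is a bounded imaginary number. On the rest of the interval, $|\chi|^N$ is exponentially small, uniformly in $y$.

The odd terms integrate to zero, so $\mathbb Ef(J)=p_N\big(\int f+O(1/N)\big)$. Since $\int h=1$ and $\int th(t)\,dt=0$, the first two bounds follow. □
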